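# A Short Proof of Local Convergence for Interior Point Differential Dynamic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper gives a short, self-contained proof of the local convergence theorem of Pavlov, Shames and Manzie for Feasible- and Infeasible-Interior-Point Differential Dynamic Programming (IPDDP). We consider full steps with a fixed positive perturbation, near a stationary point whose condensed control Hessians are nonsingular. Convergence is superlinear for twice continuously differentiable data, and quadratic if the second derivatives are also Lipschitz at that point. The original statement omits the Lipschitz condition, and an example shows that its quadratic bound can fail without it. The proof writes the backward pass as one affine identity and evaluates it at the stationary point. It covers both algorithms at once, with one Taylor expansion per stage.

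## I. Introduction

Differential Dynamic Programming (DDP), due to Mayne [1], builds quadratic value models backwards in time and then simulates the nonlinear system under the resulting affine feedback. Pavlov, Shames and Manzie [2] extended it to nonlinear inequality constraints with two primal-dual algorithms. Their main result [2, Theorems 2 and 3] states that, for a fixed perturbation, full steps converge quadratically near a nondegenerate stationary point. A DDP step is in general not a Newton step, so this rate needs an argument of its own.

Known arguments for DDP methods are of two kinds. The first compares DDP with Newton's method, as in Murray and Yakowitz [3] and Di and Lamperski [4]; see also Pantoja [5], and [6], [7] for related comparisons between Gauss–Newton variants. As carried out in [4], this route needs a stagewise form of Newton's method, estimates between two backward recursions, estimates between two forward recursions, and the convergence theorem for Newton's method.

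The second kind works directly with the dynamic programming recursion. Shoemaker and Liao [8] did this without constraints, and Ohno [9] proved local superlinear convergence of a different primal-dual DDP method. (Our account of [3], [5], [8], [9] follows [2], [4], [7], [10].) The closest work to ours is that of Xu, Gould and Shames [11, Section V], which treats equality constraints. They show that the gradient of the value model predicts the optimal costate to second order. To do so, they regard the adjoint variables as functions of the whole trajectory and differentiate them through the horizon. Their algorithm uses modified Hessians, and their argument relies on the modification [11, Remark 2].

The proof in [2] is also direct, but it is incomplete. It starts from an estimate [2, eq. (16)] attributed to Taylor's theorem in the variables of one stage, although the expanded function also depends on all later stages. That estimate is the substance of the theorem (see Section IV-B).

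Our aim is a complete proof with less machinery. The costate estimate that we propagate is the one in [11, Proposition 1], and the closing forward induction is the usual one, found in [2] and [11]. The simplification lies in how the estimate is obtained. We hold the next value model fixed, linearise the stage conditions as a single composite map, and evaluate the result at the solution. The solution satisfies the nonlinear dynamics exactly, so the induction step reduces to the single line (14).

Section II fixes a common notation for the two algorithms. Section III recalls them and proves the theorem. Section IV gives two examples, which the proof does not use.

## II. Preliminaries

Consider the problem

$$
\begin{aligned}
\min_{\boldsymbol x,\boldsymbol u}\quad&\sum_{t=0}^{N-1}q(x_t,u_t)+p(x_N)\\
\text{s.t.}\quad&x_0=\bar x_0,\quad x_{t+1}=f(x_t,u_t),\quad c(x_t,u_t)\le 0\quad(0\le t<N),
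\end{aligned}\tag{1}
$$

where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$, and $c$ takes values in $\mathbb R^l$. Throughout, the data $f,c,q,p$ are twice continuously differentiable. Fix $\mu>0$, and let $\boldsymbol\mu\in\mathbb R^l$ have all entries equal to $\mu$. For a multiplier $s\in\mathbb R^l$, put $S=\operatorname{diag}[s]$ and $\ell(x,u,s)=q(x,u)+s^Tc(x,u)$.

The two algorithms differ only in their stage variables $z$, residual $r$ and slack $d$:

| Algorithm | $z$ | $r(x,z)$ | $d(x,z)$ |
|---|---|---|---|
| Feasible-IPDDP | $(u,s)$ | $Sc(x,u)+\boldsymbol\mu$ | $-c(x,u)$ |
| Infeasible-IPDDP | $(u,s,y)$ | $\big(c(x,u)+y,\ Sy-\boldsymbol\mu\big)$ | $y$ |

**Definition 1.** A *trajectory* is a tuple $w=(x_0,\dots,x_N,z_0,\dots,z_{N-1})$ with $x_0=\bar x_0$ and $x_{t+1}=f(x_t,u_t)$. We write $w_t=(x_t,z_t)$. A trajectory is *admissible* if $s_t\ge0$ and $d(w_t)\ge0$ for all $t<N$, and *strictly admissible* if these inequalities are strict in every component.

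In [2], admissibility is called primal-dual feasibility for the first algorithm and dual feasibility for the second.

Define

$$
H(x,z,\lambda)=\big(\ell_x+f_x^T\lambda,\ \ \ell_u+f_u^T\lambda,\ \ r\big),
$$

with all functions on the right evaluated at $(x,z)$. This map is affine in $\lambda$. We call its first $n$ components the *upper block* and the rest the *lower block*. Along a trajectory, the perturbed KKT equations of (1) read

$$
H(w_t,\lambda_{t+1})=(\lambda_t,0)\quad(0\le t<N),\qquad \lambda_N=p_x(x_N).\tag{2}
$$

## III. Primal-Dual Interior-Point DDP and Its Convergence

### A. The Feasible and Infeasible Algorithms

This subsection restates the algorithms of [2]. Let the current iterate $w$ be strictly admissible. Functions and derivatives written without arguments are evaluated at $w_t$.

*1) Backward pass:* The value models are

$$
V^t(x)=(V_x^t)^T(x-x_t)+\tfrac12(x-x_t)^TV_{xx}^t(x-x_t),
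$$

starting from $V_x^N=p_x(x_N)$ and $V_{xx}^N=p_{xx}(x_N)$. For $t=N-1,\dots,0$, set

$$
Q^t(x,z)=\ell(x,u,s)+V^{t+1}\big(f(x,u)\big)
$$

and consider the linear system

$$
\begin{aligned}
Q_u^t+Q_{ux}^t\delta x+Q_{uu}^t\delta u+c_u^T\delta s&=0,\\
r+r_x\delta x+r_z\delta z&=0.
\end{aligned}\tag{3}
$$

This is [2, eq. (9)] or [2, eq. (17)], according to the algorithm. Let $K_t$ be the square coefficient matrix of $\delta z$ in (3).

With $D_t=\operatorname{diag}[d(w_t)]$, the second line of (3) is equivalent to

$$
\delta s=D_t^{-1}\big(S_tc+\boldsymbol\mu+S_tc_x\delta x+S_tc_u\delta u\big),\tag{4}
$$

together with $\delta y=-c-y_t-c_x\delta x-c_u\delta u$ in the infeasible case. For $a\in\{x,u\}$, substituting (4) gives

$$
Q_a^t+Q_{ax}^t\delta x+Q_{au}^t\delta u+c_a^T\delta s
=\hat Q_a^t+\hat Q_{ax}^t\delta x+\hat Q_{au}^t\delta u,\tag{5}
$$

where the condensed coefficients [2, eqs. (12), (18)] are

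$$
\hat Q_a^t=Q_a^t+c_a^TD_t^{-1}(S_tc+\boldsymbol\mu),\qquad
\hat Q_{ab}^t=Q_{ab}^t+c_a^TD_t^{-1}S_tc_b\qquad(a,b\in\{x,u\}).
$$

If $\hat Q_{uu}^t$ is nonsingular, then (3) has exactly one solution $\delta z$ for each $\delta x$, so $K_t$ is nonsingular. In this solution,

$$
\delta u=\alpha_t+\beta_t\delta x,\qquad
[\alpha_t\ \ \beta_t]=-(\hat Q_{uu}^t)^{-1}[\hat Q_u^t\ \ \hat Q_{ux}^t].
$$

Define the affine policy $\pi_t(x)=z_t+\delta z$, where $\delta z$ solves (3) for $\delta x=x-x_t$. The value model is updated by

$$
V_x^t=\hat Q_x^t+\hat Q_{xu}^t\alpha_t,\qquad
V_{xx}^t=\hat Q_{xx}^t+\hat Q_{xu}^t\beta_t.\tag{6}
$$

The formula for $\beta_t$ shows that $V_{xx}^t$ is symmetric.

*2) Forward pass:* The next iterate $w^+$ is the trajectory

$$
x_0^+=\bar x_0,\qquad z_t^+=\pi_t(x_t^+),\qquad x_{t+1}^+=f(x_t^+,u_t^+).\tag{7}
$$

### B. Properties of the Two Algorithms

Hold $w$, and hence $V^{t+1}$, fixed. By the chain rule, the map $G_t=(\nabla_xQ^t,\nabla_uQ^t,r)$ satisfies

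$$
G_t(x,z)=H\big(x,z,\nabla V^{t+1}(f(x,u))\big)\quad\text{for all }(x,z).\tag{8}
$$

Let $A_t$ be the first-order Taylor polynomial of $G_t$ at $w_t$. One identity describes the whole backward step.

**Lemma 1.** *Whenever the backward pass is defined, for all $(x,z)$,*

$$
A_t(x,z)=\begin{bmatrix}\nabla V^t(x)\\0\end{bmatrix}
+\begin{bmatrix}Q_{xz}^t\\K_t\end{bmatrix}\big(z-\pi_t(x)\big).\tag{9}
$$

*Proof.* Both sides are affine in $z$ with the same slope, so it suffices to take $z=\pi_t(x)$. The lower block of $A_t$ is then the left side of (3), which vanishes. By (5) and (6), the upper block is

$$
\hat Q_x^t+\hat Q_{xx}^t\delta x+\hat Q_{xu}^t(\alpha_t+\beta_t\delta x)=V_x^t+V_{xx}^t\delta x=\nabla V^t(x).\qquad\blacksquare
$$

**Assumption 1.** The trajectory $w^\star$ is admissible, and $r(w_t^\star)=0$ for all $t<N$. At every stage, the backward pass at $w^\star$ gives $Q_u^t=0$ and a nonsingular $\hat Q_{uu}^t$.

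Since $r=0$ implies $Sd=\boldsymbol\mu$, such a trajectory is strictly admissible. The equations $Q_u^t=0$ and $r=0$ form the stationarity condition $F(w^\star,\mu)=0$ of [2].

**Assumption 2.** The second derivatives of the data are Lipschitz at $w^\star$. That is, $g''(v)-g''(v^\star)=O(\|v-v^\star\|)$ as $v\to v^\star$, for $g\in\{f,c,q\}$ at each $v^\star=(x_t^\star,u_t^\star)$, and for $g=p$ at $v^\star=x_N^\star$.

This holds if the second derivatives are locally Lipschitz, or if the data are three times differentiable.

**Theorem 1.** *Consider either algorithm under Assumption 1. There is $\varepsilon>0$ such that, for every trajectory $w$ with $\rho:=\|w-w^\star\|\le\varepsilon$, the iterate $w^+$ is defined, both $w$ and $w^+$ are strictly admissible, and*

$$
\|w^+-w^\star\|\le\tfrac12\|w-w^\star\|.\tag{10}
$$

*Moreover, $\|w^+-w^\star\|=o(\rho)$ as $\rho\to0$. If Assumption 2 also holds, then $\varepsilon$ and a constant $M$ can be chosen so that, for all such $w$,*

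$$
\|w^+-w^\star\|\le M\|w-w^\star\|^2.\tag{11}
$$

*Proof.* Write $X\simeq Y$ if $X-Y=o(\rho)$ as $w\to w^\star$. Under Assumption 2, let it mean $X-Y=O(\rho^2)$ instead.

*Preparation.* First run the backward pass at $w^\star$, and call the resulting vectors $V_x^t$ the costates $\lambda_t^\star$. There $(\delta x,\delta z)=0$ solves (3), so $\pi_t(x_t^\star)=z_t^\star$ and $w^\star$ is a fixed point. Evaluating (8) and (9) at $w_t^\star$ shows that $(w^\star,\lambda^\star)$ satisfies (2).

From now on, the pass is run at $w$. It consists of finitely many sums, products and inversions of continuous functions of $w$, and the inverted matrices are nonsingular at $w^\star$. Hence, for small $\rho$, the trajectory $w$ is strictly admissible and the pass is defined. Also $Q_{xz}^t$, $K_t^{-1}$ and the coefficients of $V^t$ and $\pi_t$ are bounded uniformly in $w$.

By (8), $G_t$ is therefore a linear combination, with bounded coefficients, of finitely many $C^1$ maps that do not depend on $w$. On the segment from $w_t$ to $w_t^\star$, their Jacobians vary by $o(1)$, and by $O(\rho)$ under Assumption 2. Taylor's theorem thus gives

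$$
A_t(w_t^\star)\simeq G_t(w_t^\star).\tag{12}
$$

*Backward induction.* We claim that

$$
\nabla V^t(x_t^\star)\simeq\lambda_t^\star\quad(t\le N),\qquad
\pi_t(x_t^\star)\simeq z_t^\star\quad(t<N).\tag{13}
$$

For $t=N$, this is Taylor's theorem for $p_x$. Suppose that the claim holds at $t+1$. Using in turn (12), then (8) with $f(x_t^\star,u_t^\star)=x_{t+1}^\star$, then the induction hypothesis, and finally (2), we obtain

$$
A_t(w_t^\star)\simeq G_t(w_t^\star)
=H\big(w_t^\star,\nabla V^{t+1}(x_{t+1}^\star)\big)
\simeq H(w_t^\star,\lambda_{t+1}^\star)=(\lambda_t^\star,0).\tag{14}
$$

Compare this with (9). The lower block gives $K_t\big(z_t^\star-\pi_t(x_t^\star)\big)\simeq0$, so $\pi_t(x_t^\star)\simeq z_t^\star$. The upper block then gives $\nabla V^t(x_t^\star)\simeq\lambda_t^\star$. This proves (13).

*Forward induction.* We have $x_0^+=x_0^\star$. Suppose that $x_t^+\simeq x_t^\star$. Since $\pi_t$ has bounded slope and $f$ is locally Lipschitz, (7) and (13) give

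$$
z_t^+=\pi_t(x_t^+)\simeq\pi_t(x_t^\star)\simeq z_t^\star,\qquad
x_{t+1}^+=f(x_t^+,u_t^+)\simeq f(x_t^\star,u_t^\star)=x_{t+1}^\star.
$$

Thus $w^+\simeq w^\star$, which proves both rates. Decreasing $\varepsilon$ gives (10). The trajectory $w^+$ then lies within $\varepsilon$ of $w^\star$, so it too is strictly admissible. $\blacksquare$

By (10), the theorem applies again at $w^+$. All later iterates are therefore defined and converge to $w^\star$ at the stated rates.

**Remark 1** (Relation to the original statement). Inequalities (10) and (11) give both conclusions of [2, Theorems 2 and 3], where the strict decrease must be read for $w\ne w^\star$. Assumption 2 is the only added hypothesis. It is used only for (11), and Section IV-A shows that it cannot simply be dropped. The other hypotheses are weaker than those of [2]:

- The matrices $\hat Q_{uu}^t$ need only be nonsingular at $w^\star$, whereas [2] uses positive definiteness on a neighbourhood of $w^\star$.
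- Strict admissibility of $w^+$ is proved rather than assumed.
- Nothing is required of the unperturbed problem.

**Remark 2** (Comparison of proofs). The argument in [11, eqs. (23)–(36)] expands the dynamics, the constraints, the adjoint and the control gradient of the Lagrangian separately. The last two expansions involve the variables of all later stages. The results are recombined through the gain equations, and the dynamics are expanded again for the forward pass. Here (12) replaces these expansions, and reading off the two blocks of (9) replaces the recombination. No quantity is differentiated with respect to the iterate, and no second algorithm or adjoint function is introduced. With $l=0$, the same proof applies to unconstrained DDP.

## IV. Examples

In both examples, $n=m=l=1$, $\bar x_0=0$ and $c\equiv-1$. We take $s_t=\mu$ and, for Infeasible-IPDDP, $y_t=1$. The iteration leaves these values unchanged, and the two algorithms produce the same states and controls. The stationary point $w^\star$ has zero states and controls.

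### A. Failure of the Quadratic Bound for $C^2$ Data

Let $N=1$, $f\equiv0$, $p\equiv0$ and

$$
q(x,u)=\frac{u^2}{2}+\frac{|u|^{2+\nu}}{2+\nu},\qquad 0<\nu<1.
$$

The data are twice continuously differentiable, and $\hat Q_{uu}^0=1+(1+\nu)|u_0|^\nu\ge1$. The unperturbed solution satisfies strict complementarity and the second-order sufficient conditions, so all the stated hypotheses of [2] hold. Starting from $u_0=\rho>0$,

$$
\|w^+-w^\star\|=u_0^+=\rho-\frac{\rho+\rho^{1+\nu}}{1+(1+\nu)\rho^\nu}
=\frac{\nu\rho^{1+\nu}}{1+(1+\nu)\rho^\nu}.
$$

This is not $O(\rho^2)$. Since $\nu$ can be arbitrarily small, no fixed order greater than one holds under Assumption 1 alone.

### B. The Role of the Value Update

Let $N=2$, $f=x+u$, $q=u^2/2$ and $p=x^2/2+x^3/3$. Take $u_0=0$ and $u_1=h$, with $h\ne0$ small. Then $w_0=w_0^\star$, so any Taylor remainder in the variables of stage $0$ vanishes. Read as such an expansion, [2, eq. (16)] would give $Q_u^0=0$. In fact, (6) gives

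$$
Q_u^0=V_x^1=\underbrace{h+h^2}_{\hat Q_x^1}\ \underbrace{-\ \frac{(1+2h)(2h+h^2)}{2+2h}}_{\hat Q_{xu}^1\alpha_1}=-\frac{h^2}{2+2h}.
$$

The result is of second order because two first-order terms cancel. If the term $\hat Q_{xu}^t\alpha_t$ were deleted from (6), the convergence argument of [2] would read the same, yet we would have $u_0^+=-\tfrac23h+O(h^2)$. A complete proof must therefore use the value update. Ours does so through the upper block of (9).

## V. Conclusions

The local convergence of both IPDDP algorithms follows from one affine identity for the backward pass, evaluated at the stationary point. For a fixed perturbation, full steps and nonsingular condensed control Hessians, the rate is superlinear with twice continuously differentiable data. It is quadratic when the second derivatives are also Lipschitz at the stationary point.

As in [2], the constants may depend on the horizon and on the perturbation. Tracking that dependence through (14) is a natural next step towards analysing schemes that decrease $\mu$ during the iteration.
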